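\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sequential SDP Verification of Neural Networks with a Near-Optimal Number of Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) relaxations can certify the robustness of ReLU networks, but they leave a relaxation gap. Ma and Sojoudi proposed to remove this gap with a sequence of disjunctive secant cuts. Their theorem gives monotone bounds without a rate, and exactness requires the number $Q$ of division points per cut to tend to infinity. We give a sequential algorithm with $Q=1$ that halves the gap in every iteration, for every network. For a fixed network, it reaches gap $\delta$ with $O(\log^3(1/\delta)(\log\log(1/\delta))^2)$ cuts, all in closed form. We then show that the exponent $3$ is optimal. On a network with six neurons, and for any fixed $Q$, every sequence of secant cuts that reaches gap $\delta$ has length $\Omega(\log^3(1/\delta)/(\log\log(1/\delta))^3)$.
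\end{abstract}

\begin{IEEEkeywords}
neural network verification, semidefinite programming, disjunctive cuts, convergence rate, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Deciding whether a ReLU network is safe on a box of inputs is NP-hard \cite{katz}, so most certificates come from convex relaxations, based on linear programming (LP) \cite{wong} or semidefinite programming (SDP) \cite{raghunathan}. The SDP relaxation and its second-order extension are known to be exact in special shallow cases \cite{zhang,azuma1,azuma2}, but in general a gap remains. It can be reduced by linear cuts \cite{batten,lan1}, by an iteratively enforced nonlinear constraint \cite{lan2}, or by branching on the input \cite{anderson}.

Ma and Sojoudi \cite{ma} proposed to close the gap within a single SDP, using the secant cuts of Saxena, Bonami and Lee \cite{saxena}. Each cut comes from dividing the range of a linear form at $Q$ points. Their main result \cite[Theorem~2]{ma} states that the resulting bounds are valid and non-increasing. It asserts a strict decrease when a cut is found and, in addition, either a null-space condition holds or $Q\to\infty$. Exactness is asserted when $Q$ and the number of iterations both tend to infinity \cite[Lemma~2]{ma}. No rate is given.

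The closest convergence results elsewhere concern general non-convex programs. Extending \cite{owen}, Rahimian and Mehrotra \cite{rahimian} reach any prescribed accuracy for bilinear programs with finitely many cuts of a similar type, by exploring near-optimal vertices. Bienstock, Chen and Mu\~noz \cite{bienstock} prove convergence for cuts derived from a distance oracle. Iteration bounds are known for the different scheme of successive convex relaxations \cite{tuncel}. Cuts from facial disjunctions, such as ``this neuron is active or inactive,'' terminate finitely on polytopes \cite{balas,jeroslow}, but we will see that secant cuts do not. To our knowledge, the number of secant cuts needed for verification has not been determined before.

We determine its dependence on the accuracy $\delta$, up to doubly logarithmic factors. The paper contributes:
\begin{itemize}
\item A closed-form construction that simulates the case distinction of a neuron by secant cuts with $Q=1$ (Proposition~\ref{prop:merge});
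\item A sequential algorithm that halves the gap in every iteration, with no condition on the network or the optimizer. It uses $\log^{3+o(1)}(1/\delta)$ cuts, times a factor that is polynomial in the size of the network for fixed input dimension and depth (Theorem~\ref{thm:main});
\item A lower bound of $\log^{3-o(1)}(1/\delta)$ cuts for every fixed $Q$ and every choice of directions, division points and cuts (Theorem~\ref{thm:lower}).
\end{itemize}
Our algorithm keeps the relaxation and the type of cut used in \cite{ma}, but selects the cuts by a different rule. We do not claim the upper bound for the eigenvector rule of \cite{ma}. The lower bound applies to both rules.

\subsection{Notations}

Logarithms are to base $2$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and those in $O_Q(\cdot)$ depend only on $Q$. Absolute values of vectors and matrices are entrywise. Given a lifted point $\chi=(\tilde x,\tilde X)$ and a polynomial $p(v)$ of degree at most two, $\lin{p}$ denotes the result of replacing $v$ by $\tilde x$ and $vv^\top$ by $\tilde X$ in $p$. It is an affine function of $\chi$, and every affine function of $\chi$ has this form.

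\section{Problem Statement}

The network $f$ maps $x^{[0]}=x\in\mathbb{R}^{n_0}$ to $x^{[K]}$, where
\[
x^{[k]}=\relu(W^{[k-1]}x^{[k-1]}+b^{[k-1]})\in\mathbb{R}^{n_k}.
\]
The input ranges over $\cX=\{x:\|x-\bar x\|_\infty\le\epsilon\}$. A polyhedral safe set can be checked one inequality at a time, so we fix $c$ and seek upper bounds on
\[
f^*=\max\{c^\top f(x):x\in\cX\}.
\]
Let the variable $v=(v^{[0]},\dots,v^{[K]})$ have one coordinate for each input and each neuron, and put $y=c^\top v^{[K]}$. Number the neurons $1,\dots,N$ layer by layer. For neuron $j$, let $z_j$ be its coordinate, let $\hat z_j$ be its preactivation, which is affine in the previous layer, and let $s_j=z_j-\hat z_j$. The ReLU equation says that $z_j\ge0$, $s_j\ge0$ and $z_js_j=0$.

\subsection{SDP Relaxation}

The relaxation $\cN_0$ of \cite{raghunathan,ma} consists of the points $\chi$ with $\tilde X\succeq\tilde x\tilde x^\top$ and
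\begin{gather}
\lin{z_j}\ge0,\quad \lin{s_j}\ge0,\quad \lin{z_js_j}=0,\label{eq:relu}\\
\lin{(v_i-l_i)(v_i-u_i)}\le0.\label{eq:box}
\end{gather}
Here $j$ ranges over all neurons and $i$ over the coordinates of layers $0,\dots,K-1$. The intervals $[l_i,u_i]$ are any valid bounds, and for the input layer they describe $\cX$. The semidefinite constraint gives $\lin{a^2}\ge\lin{a}^2$ for affine $a$. In particular, the input block of $\tilde x$ lies in $\cX$.

A point $(v,vv^\top)$ is \emph{exact} if $v$ is the vector of activations of some $x\in\cX$. Exact points belong to $\cN_0$.

Let $R\ge1$ bound every entry of the vectors $|b^{[k]}|+|W^{[k]}|\max\{|l^{[k]}|,|u^{[k]}|\}$, $0\le k<K$. By \eqref{eq:relu} and \eqref{eq:box}, $\lin{z_j^2}+\lin{s_j^2}=\lin{\hat z_j^2}\le R^2$. Hence $\cN_0$ is compact, and $\lin{z_j},\lin{s_j}\in[0,R]$ on it.

\section{Non-Convex Cuts}

\subsection{Secant Cuts}

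Let $\cN\subseteq\cN_0$ be the current relaxation, including all earlier cuts. Choose an affine function $a(v)$ and \emph{breakpoints} $\xi_0\le\dots\le\xi_{Q+1}$ such that $\xi_0\le\lin{a}\le\xi_{Q+1}$ on $\cN$. The $Q$ inner breakpoints are the division points. The secant disjunction of \cite{saxena,ma} is
\begin{equation}
\Gamma=\bigcup_{q=0}^{Q}\left\{\chi:\begin{array}{l}\xi_q\le\lin{a}\le\xi_{q+1},\\ \lin{(a-\xi_q)(a-\xi_{q+1})}\le0\end{array}\right\}.
\label{eq:secant}
\end{equation}
A \emph{secant cut} is an affine inequality valid on $\cN\cap\Gamma$. It remains a secant cut for every subset of $\cN$, and adding it removes no exact point. The inequalities produced by the cut generating LP (CGLP) of \cite{ma} are secant cuts with equally spaced breakpoints. We say that a sequence of cuts \emph{yields} an inequality if the inequality holds on the resulting relaxation.

Our algorithm only uses $a\in\{z_j,s_j\}$ and the breakpoints $(0,\xi,\max\{\xi,R\})$ with $\xi>0$. Thus $Q=1$, and every point of $\Gamma$ satisfies
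\begin{equation}
\lin{a^2}\le\xi\lin{a}\quad\text{or}\quad\lin{a}\ge\xi.
\label{eq:two}
\end{equation}

\subsection{Bounding the Relaxation Gap}

A string $\sigma\in\{0,1\}^d$, $0\le d\le N$, \emph{occurs} if some input $x\in\cX$ satisfies $\hat z_j>0\Leftrightarrow\sigma_j=1$ for all $j\le d$. One LP decides whether $\sigma$ occurs. Let $P$ be the number of occurring strings of length $N$, that is, of activation patterns. Once the pattern of the earlier layers is fixed, the preactivations of a layer are affine in $x$. The usual count for half-space arrangements therefore gives
\begin{equation}
P\le\min\Big\{2^N,\ \prod_{k=1}^K(n_k+1)^{n_0}\Big\}.
\label{eq:patterns}
\end{equation}

Define the residual
\[
r_\sigma=\sum_{j\le d:\,\sigma_j=0}z_j+\sum_{j\le d:\,\sigma_j=1}s_j .
\]
Let $\cV$ be the polytope given by $v^{[0]}\in\cX$ and $z_j,s_j\in[0,R]$ for all $j$. It contains $\tilde x$ for every $\chi\in\cN_0$. The following exact penalty bounds are of a standard kind.

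\begin{lemma}\label{lem:penalty}
There is a constant $H\ge\max\{1,\|c\|_\infty\}$ such that the following hold on $\cV$.
\begin{enumerate}
\item[(a)] $y\le c^\top f(v^{[0]})+Hr_\sigma$ for all $\sigma\in\{0,1\}^N$.
\item[(b)] If $\sigma$ occurs and its extension $\sigma b$ by a bit $b$ does not, then $r_{\sigma b'}\le Hr_{\sigma b}$, where $b'=1-b$.
\end{enumerate}
For rational data, including $R$, one can compute such an $H$ with $\log H$ polynomial in the encoding length.
\end{lemma}
\begin{proof}
(a) We have $z_j-\relu(\hat z_j)=\min\{z_j,s_j\}$. Collect these numbers for layer $k$ in $e^{[k]}$, and let $x^{[k]}$ be the activations of the input $v^{[0]}$. Then
\[
|v^{[k]}-x^{[k]}|\le|W^{[k-1]}|\,|v^{[k-1]}-x^{[k-1]}|+e^{[k]}.
\]
Since $\sum_j\min\{z_j,s_j\}\le r_\sigma$, it suffices that $H$ bound the entries of $|c|$ and of $|c|^\top|W^{[K-1]}|\cdots|W^{[k]}|$, $1\le k<K$.

(b) Let $d$ be the length of $\sigma$, and let $v\in\cV$ satisfy $r_{\sigma b}=0$. Take the activation vector $v'$ of an input that realizes $\sigma$. For $0<t\le1$, the point $(1-t)v+tv'$ has $r_\sigma=0$, so its first $d$ neurons obey the ReLU equation. It has $\hat z_j>0$ where $\sigma_j=1$ and $\hat z_j\le0$ where $\sigma_j=0$. Its input therefore realizes $\sigma$, and hence $\sigma b'$. Letting $t\to0$ gives $\hat z_{d+1}(v)\le0$ if $b'=0$, and $\hat z_{d+1}(v)\ge0$ if $b'=1$. In both cases $r_{\sigma b'}(v)\le r_{\sigma b}(v)=0$. It now suffices that $H$ bound $r_{\sigma b'}/r_{\sigma b}$ at the vertices of $\cV$ where $r_{\sigma b}>0$.

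The last statement follows from the a priori polynomial bound on the encoding length of vertices \cite[Ch.~10]{schrijver}.
\end{proof}

\section{Sequential Construction of Cuts}

A case distinction on a neuron would turn the two bounds $g\le\mu\lin{z_j}$ and $g\le\mu\lin{s_j}$ into $g\le0$. We first approximate this step by secant cuts, and then apply it to one neuron after another.

\subsection{Constructing Cuts in Closed Form}

Fix a neuron and drop its index. In this subsection $g$ is an affine function of $\chi$, and all cuts have $Q=1$. We begin with the case in which $g$ can be positive only in a bounded range of scales.

\begin{lemma}\label{lem:window}
Let $\alpha,\beta>0$ and $\Lambda\ge2$. Suppose that $g\le1$ on $\cN$, and that $g\le0$ at every point of $\cN$ outside the window
\[
\alpha<\lin{z}<\Lambda\alpha,\qquad\beta<\lin{s}<\Lambda\beta.
\]
Then, for $0<\theta\le1/2$, an explicit sequence of $O(\log^3\Lambda\cdot\log(1/\theta))$ secant cuts yields $g\le\theta$.
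\end{lemma}
\begin{proof}
It suffices to obtain $g\le1/2$ with $O(\log^3\Lambda)$ cuts, since the argument can then be repeated with $2g$, $4g$, and so on. Positive rescaling of $z$ and $s$ preserves \eqref{eq:relu} and the family \eqref{eq:two}, so assume $\alpha=\beta=1$. Put $\rho=6/5$ and $n=\lceil\log\Lambda/\log\rho\rceil$. For $a\in\{z,s\}$ and $0\le i\le n$, define
\[
A_i(a)=\frac{\lin{a}}{\rho^i}+\frac{i+1}5,\qquad
B_i(a)=\frac{\lin{a^2}}{2\rho^{2i}}+\frac i5+\frac12.
\]
These functions are affine in $\chi$ and nonnegative on $\cN$. They have two further properties.

First, suppose that $1<\lin{a}<\Lambda$ and that \eqref{eq:two} holds with $\xi=1.3\rho^i$. Then one of the functions just defined is at most $A_i(a)-1/60$. To see this, put $w=\lin{a}/\rho^i$.
\begin{itemize}
\item If $w\ge1.3$, then $i<n$ and $A_i-A_{i+1}=w/6-1/5\ge1/60$.
\item If $w\le10/11$, then $i>0$ and $A_i-A_{i-1}=(1-w)/5\ge1/55$.
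\item Otherwise $\lin{a^2}/\rho^{2i}\le1.3w$, so $A_i-B_i\ge0.35w-0.3\ge1/55$.
\end{itemize}

Second, expanding $\lin{(1-z/\rho^i-s/\rho^j)^2}\ge0$ and using $\lin{zs}=0$ gives
\begin{equation}
B_i(z)+B_j(s)\ge A_i(z)+A_j(s)+\tfrac1{10}.
\label{eq:BB}
\end{equation}

For $t=0,\dots,60(n+6)$, let $\mathcal{F}_t$ be the family of inequalities
\[
g\le1-\frac{t}{60(n+6)}+\frac{F(z)+F'(s)}{n+6},
\]
where $F$ and $F'$ range over $A_0,B_0,\dots,A_n,B_n$. The family $\mathcal{F}_0$ holds on $\cN$. Suppose that $\mathcal{F}_t$ holds, and consider a member of $\mathcal{F}_{t+1}$. It holds outside the window, because its right-hand side is nonnegative.

If $F=A_i$, use the disjunction \eqref{eq:two} with $a=z$ and $\xi=1.3\rho^i$. At each of its points in the window, the first property supplies a replacement for $F$ that is smaller by at least $1/60$. The corresponding member of $\mathcal{F}_t$ implies the new inequality at that point. The new inequality is therefore a secant cut. The case $F'=A_j$ is symmetric. If $(F,F')=(B_i,B_j)$, the inequality follows from $\mathcal{F}_t$ and \eqref{eq:BB} without any disjunction.

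We can thus add all families in order, with $O(n^3)$ cuts. Inside the window, the last family gives
\[
g\le\frac{A_n(z)+A_n(s)}{n+6}\le\frac{2+2(n+1)/5}{n+6}=\frac25,
\]
and outside it $g\le0$.
\end{proof}

Applying Lemma~\ref{lem:window} to the whole range of scales would cost a cubic number of cuts per halving. Sweeping the range with small windows brings this down to nearly quadratic.

\begin{proposition}\label{prop:merge}
Let $\mu>0$ and $0<\eta\le1/2$, and put $\ell=\lceil\log((2+\mu R)/\eta)\rceil$. If
\[
g\le\min\{1,\ \mu\lin{z},\ \mu\lin{s}\}\quad\text{on }\cN,
\]
then an explicit sequence of $O(\ell^2\log^2(\ell/\eta))$ secant cuts yields $g\le\eta$.
\end{proposition}
\begin{proof}
Put $\theta=\eta/(10\ell)$ and $\alpha_i=\theta^{-i}/\mu$. Let $m\ge0$ be the least integer with $\alpha_m\ge R/\theta$. Since $\ell\ge2$,
\begin{equation}
m\le2+\ell/\log(1/\theta)\le2\ell.
\label{eq:m}
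\end{equation}
For $0\le i,j\le m$, in order of increasing $i+j$, we derive
\begin{equation}
g\le2\theta(i+j)+\lin{z}/\alpha_i+\lin{s}/\alpha_j.
\label{eq:sweep}
\end{equation}
For $i=0$ or $j=0$ this holds by assumption. For $i,j\ge1$, set
\[
g'=g-2\theta(i+j)+\theta-\lin{z}/\alpha_i-\lin{s}/\alpha_j.
\]
Then $g'\le1$, and $g'\le0$ where $\lin{z}\ge\alpha_i$. Where $\lin{z}\le\theta^2\alpha_i=\theta\alpha_{i-1}$, inequality \eqref{eq:sweep} for $(i-1,j)$ also gives $g'\le0$. The same holds for $s$, using $(i,j-1)$. Lemma~\ref{lem:window} with $\Lambda=\theta^{-2}$ yields $g'\le\theta$, which is \eqref{eq:sweep}, with $O(\log^4(1/\theta))$ cuts.

For $i=j=m$ we obtain $g\le(4m+2)\theta\le\eta$. Since $\log(1/\theta)=O(\ell)$, \eqref{eq:m} gives $m\log(1/\theta)=O(\ell)$. The number of cuts is therefore $O(m^2\log^4(1/\theta))=O(\ell^2\log^2(\ell/\eta))$.
\end{proof}

\subsection{The Sequential Algorithm}

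Algorithm~\ref{alg:main} maintains one relaxation $\cN$, an upper bound $U$, and the best value $L$ found at an actual input. For a string $\sigma$ of length $d$, put
\[
y_\sigma=y-H^{N+1-d}r_\sigma,\qquad t_d=L+\frac{N-d}{2N}(U-L).
\]
The target $t_d$ is always evaluated at the current $L$. The recursion follows the known idea of converting a branching tree into cuts by lifting inequalities from faces \cite{balas,dash,basu}. Those conversions use the branching disjunction itself, which we replace by Proposition~\ref{prop:merge}. No CGLP is solved, and an individual cut need not separate the current optimizer. As in \cite{ma}, the SDPs are assumed to be solved exactly.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetKwProg{Proc}{Procedure}{}{end}
\Input{Network, $\cX$, $c$, constants $R$ and $H$}
\Output{Bounds $L_i\le f^*\le U_i$, $i=1,2,\dots$}
$\cN\leftarrow\cN_0$, \ $L\leftarrow c^\top f(\bar x)$, \ $U_0\leftarrow\max_{\cN}\lin{y}$\;
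\For{$i=1,2,\dots$}{
$U\leftarrow U_{i-1}$\;
\textsc{Refine}(empty string)\;
$U_i\leftarrow\max_{\cN}\lin{y}$, \ $L_i\leftarrow L$\;
}
\Proc{\textnormal{\textsc{Refine}($\sigma$), where $\sigma$ has length $d$}}{
$\tau\leftarrow\max_{\cN}\lin{y_\sigma}$\;
$x^*\leftarrow$ input block of a maximizer\;
$L\leftarrow\max\{L,c^\top f(x^*)\}$\;
\If{$\tau>t_d$}{
\textsc{Refine}($\sigma b$) for each bit $b$ such that $\sigma b$ occurs\;
\If{$L<U$}{
add to $\cN$ the cuts of Proposition~\ref{prop:merge} for neuron $d+1$, with $g=\frac{\lin{y_\sigma}-t_{d+1}}{U-L}$, $\mu=\frac{H^{N+1-d}}{U-L}$, $\eta=\frac1{2N}$\;
}
}
}
\caption{Halving the relaxation gap with $Q=1$}
\label{alg:main}
\end{algorithm}

We can now state our strengthening of \cite[Theorem~2]{ma}.

\begin{theorem}\label{thm:main}
For every network, input box and objective, Algorithm~\ref{alg:main} adds only secant cuts with $Q=1$. The gaps $\Delta_i=U_i-f^*$ satisfy
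\begin{equation}
0\le\Delta_i\le\tfrac12\Delta_{i-1},\qquad0\le f^*-L_i\le\Delta_{i-1}
\label{eq:halve}
\end{equation}
for all $i\ge1$, and each iteration solves at most $NP+2$ SDPs. Given $\delta>0$, put
\[
\ell=\lceil\log(4N+2NH^{N+1}R/\delta)\rceil.
\]
The gap falls to $\delta$ or below within $\ell$ iterations and
\begin{equation}
O\big(NP\,\ell^3\log^2(N\ell)\big)
\label{eq:total}
\end{equation}
cuts in total.
\end{theorem}
\begin{proof}
We show by downward induction on $d$ that, for an occurring string $\sigma$ of length $d$, \textsc{Refine}($\sigma$) adds only secant cuts and ends with
\begin{equation}
\lin{y_\sigma}\le t_d\quad\text{on }\cN.
\label{eq:post}
\end{equation}
Within an iteration $\cN$ shrinks and $t_d$ does not decrease, so \eqref{eq:post} persists once it holds. Secant cuts keep all exact points, so $L\le f^*\le U$. Also $\lin{y_\sigma}\le\lin{y}\le U$ on $\cN$.

If $d=N$, Lemma~\ref{lem:penalty}(a) gives $\tau\le c^\top f(x^*)\le L=t_N$, and the call returns. Let $d<N$. If $\tau\le t_d$, there is nothing to prove. Otherwise, after the recursive calls, every occurring extension $\sigma b$ satisfies
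\[
\lin{y}-t_{d+1}\le H^{N-d}\lin{r_{\sigma b}}\quad\text{on }\cN.
\]
At least one extension occurs. By Lemma~\ref{lem:penalty}(b) and $H\ge1$, the inequality holds for both bits $b$ after $H^{N-d}$ is replaced by $H^{N+1-d}$. Subtracting $H^{N+1-d}\lin{r_\sigma}$ gives
\[
\lin{y_\sigma}-t_{d+1}\le H^{N+1-d}\min\{\lin{z_{d+1}},\lin{s_{d+1}}\}.
\]
If $L=U$, then $t_d=U$ and \eqref{eq:post} holds. If $L<U$, then $\lin{y_\sigma}-t_{d+1}\le U-L$, so Proposition~\ref{prop:merge} applies. It yields $\lin{y_\sigma}\le t_{d+1}+(U-L)/(2N)=t_d$, which completes the induction.

For the empty string, \eqref{eq:post} says that $U_i\le(U_{i-1}+L_i)/2$. Together with $L_i\le f^*\le U_i$, this proves \eqref{eq:halve}.

At most $P$ strings of each length occur. An iteration therefore makes at most $NP+1$ calls to \textsc{Refine} and uses Proposition~\ref{prop:merge} at most $NP$ times. While $\Delta_{i-1}>\delta$, we have $U-L>\delta$ and $\mu\le H^{N+1}/\delta$, so each use costs $O(\ell^2\log^2(N\ell))$ cuts. Finally, $\Delta_0\le\|c\|_1R\le NHR$, so there are at most $\ell$ such iterations.
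\end{proof}

In particular, the bound decreases strictly in every iteration unless it is already exact. If $f^*\ne0$, then after $O(\log(2+\Delta_0/|f^*|))$ iterations the algorithm has either a certificate $U_i<0$ or an input with $c^\top f(x)>0$. For rational networks of fixed input dimension and depth, \eqref{eq:patterns} and Lemma~\ref{lem:penalty} make \eqref{eq:total} polynomial in the encoding length and in $\log(1/\delta)$.

\section{Geometric Limits of Secant Cuts}

The three factors of $\ell$ in \eqref{eq:total} come from the scales of $\lin{z}$, of $\lin{s}$, and of the gap. This section shows that all three are needed. Take $\cX=[-1,1]^2$, $c=(1,-1,-1)^\top$ and
\begin{equation}
\begin{aligned}
x^{[1]}&=\relu(x_1,\ -x_1,\ 1+x_2),\\
x^{[2]}&=\relu\big(x^{[1]}_3,\ x^{[1]}_3-1-x^{[1]}_1,\ x^{[1]}_3-1-x^{[1]}_2\big).
\end{aligned}
\label{eq:net}
\end{equation}
If $x_2\le0$, the objective equals $1+x_2$. If $x_2>0$, it is at most $1$, because $x^{[1]}_1$ or $x^{[1]}_2$ vanishes. Hence $f^*=1$.

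\begin{theorem}\label{thm:lower}
For every $Q\ge1$ there is a constant $C_Q$ with the following property. For the network \eqref{eq:net}, with any valid bounds in \eqref{eq:box}, every sequence of $T\ge2$ secant cuts with at most $Q$ division points each leaves a gap of at least
\[
2^{-C_QT^{1/3}\log T}.
\]
\end{theorem}

We place a finite cluster of relaxed points at a random position on a three-dimensional logarithmic scale. The first cut to remove any of them must be adapted to all three coordinates of the position, and a short sequence cannot cover all positions. Charging each configuration to one step of a derivation is in the spirit of Haken's bottleneck counting \cite{haken}. Comparing monomials on a logarithmic scale is familiar from tropical geometry.

\subsection{A Family of Relaxed Points}

From now on $h,z,s$ are real parameters. For $0<\theta<1$, $|h|\le1$, $0\le z\le\theta$ and $0\le s\le1-\theta$, define, layer by layer,
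\begin{align*}
v&=\big(\tfrac z\theta,h;\ \tfrac z\theta,0,1+h;\ 1+h,0,0\big),\\
v'&=\big(\tfrac{-s}{1-\theta},h;\ 0,\tfrac s{1-\theta},1+h;\ 1+h,0,0\big),
\end{align*}
and let
\[
\chi_\theta(h,z,s)=\theta(v,vv^\top)+(1-\theta)(v',v'v'^\top).
\]
Both vectors obey the ReLU equation except possibly in the last two coordinates, which are zero. The only constraints of $\cN_0$ that can fail are the nonnegativity of the last two slacks, whose values are $z-h$ and $s-h$. Therefore:
\begin{enumerate}
\item[(P1)] If $h\le\min\{z,s\}$, then $\chi_\theta(h,z,s)\in\cN_0$, with objective value $1+h$.
\item[(P2)] If $h\le0$, then $\chi_\theta(h,z,s)$ is a convex combination of exact points, so it satisfies every cut.
\end{enumerate}

Consider a cut $g\le0$. On this family,
\begin{equation}
\begin{aligned}
g={}&\gamma_1+\gamma_hh+\gamma_{hh}h^2+\gamma_zz+\gamma_{hz}hz\\
&+\gamma_ss+\gamma_{hs}hs+\gamma_{zz}\frac{z^2}\theta+\gamma_{ss}\frac{s^2}{1-\theta},
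\end{aligned}
\label{eq:g}
\end{equation}
with coefficients independent of $\theta$. Validity at the exact points of the inputs $(\pm1,0)$ gives
\begin{equation}
\gamma_1+\gamma_z+\gamma_{zz}\le0,\qquad\gamma_1+\gamma_s+\gamma_{ss}\le0.
\label{eq:ends}
\end{equation}
Let $a$ define the disjunction of the cut. After subtracting a common constant from $a$ and its breakpoints, there are numbers $\phi_h,\phi_z,\phi_s$ such that
\begin{equation}
\begin{aligned}
\lin{a}&=\phi_hh+\phi_zz+\phi_ss,\\
\lin{a^2}-\lin{a}^2&=\theta(1-\theta)\Big(\frac{\phi_zz}\theta-\frac{\phi_ss}{1-\theta}\Big)^2.
\end{aligned}
\label{eq:a}
\end{equation}

\subsection{Placing a Cluster}

Fix a sequence of $T$ cuts. With large constants $C_1\ge100$ and $C_2$ that depend only on $Q$, set
\begin{gather*}
m=Q+2,\quad M=C_1T^2,\quad\omega=M^8,\\
\Omega=\omega^{20m},\quad n=\lceil C_2T^{1/3}\log M\rceil.
\end{gather*}
We take $C_2$ large enough that $2^n\ge2\Omega$. Let $\cI\subseteq\{0,\dots,8m\}^2$ consist of all linear combinations of
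\[
(1,0),\ (0,1),\ (1,2),\ (2,1),\ (1,3),\ (3,1)
\]
with coefficients in $\{0,\dots,m\}$. This set is symmetric in its two coordinates. If $(i,j)\in\cI$, then at least $m+1$ points of $\cI$ have first coordinate $i$.

\begin{lemma}\label{lem:index}
Let $\alpha,\beta\ge0$, and put $\psi(i,j)=(\alpha+\beta\omega^j)\omega^{-2i}$ and $\psi^*=\max\{\alpha,\beta\omega^{2m}\}$. Then $\psi\le(1+1/\omega)\psi^*$ on $\cI$, and $\psi\ge\psi^*$ at $m+1$ points of $\cI$ with distinct values of $j$.
\end{lemma}
\begin{proof}
On the six generators, $j-2i$ equals $-2,1,0,-3,1,-5$, so $j-2i\le2m$ on $\cI$. If $i\ge1$, then $\psi\le\alpha\omega^{-2}+\beta\omega^{2m}$. If $i=0$, then $j\le m$ and $\psi\le\alpha+\beta\omega^m$. This proves the upper bound. For $t=0,\dots,m$, we have $\psi\ge\alpha$ at $(0,t)$, and $\psi\ge\beta\omega^{2m}$ at $m(0,1)+m(1,3)+t(1,2)$.
\end{proof}

A \emph{base} is a triple $(h,z,s)$ with
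\[
2^{-3n}<h<2^{-2n},\qquad 2^{-2n}<z,s<2^{-n}.
\]
Its \emph{cluster} consists of the points
\begin{align*}
S_{ij}&=\chi_{1-M^{-3}}(h,\omega^iz,\omega^js),\\
Z_{ij}&=\chi_{M^{-3}}(h,\omega^iz,\omega^js),\qquad(i,j)\in\cI.
\end{align*}
They are well defined because $\omega^{8m+1}2^{-n}\le M^{-3}$. By (P1), they lie in $\cN_0$ and have objective value above $1+2^{-3n}$. It remains to find a cluster that survives all $T$ cuts.

For a polynomial $p$ in $(h,z,s)$, let $\|p\|$ be the sum of the absolute values of its terms at the base. For each cut and each cluster point, the quantities $g$, $\lin{a}$ and $\lin{a}-\xi$, where $\xi$ is a breakpoint, are polynomials of degree at most two in the base. The base is \emph{regular} if all of them satisfy
\begin{equation}
|p|\ge\|p\|/M.
\label{eq:regular}
\end{equation}

For a given cut, evaluate the nine terms of \eqref{eq:g} at the base, omitting the factors $1/\theta$ and $1/(1-\theta)$. Let $G$ be the largest absolute value. A monomial is \emph{large} if its term is nonzero and has absolute value at least $G/\Omega$. We say that the cut \emph{pins} the following vectors of $\mathbb{Z}^3$, with coordinates in the order $(h,z,s)$:
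\begin{itemize}
\item the difference of the exponent vectors of any two large monomials;
\item $(0,1,0)$, if $\phi_z\ne0$ and $|\xi/\phi_z|\in[z/\Omega,\Omega z]$ for some breakpoint $\xi$;
\item $(0,0,1)$, if $\phi_s\ne0$ and $|\xi/\phi_s|\in[s/\Omega,\Omega s]$ for some breakpoint $\xi$.
\end{itemize}

\begin{lemma}\label{lem:base}
There is a regular base at which no cut pins three linearly independent vectors.
\end{lemma}
\begin{proof}
Let $(h,z,s)=(2^{-e_1}w_1,2^{-e_2}w_2,2^{-e_3}w_3)$, with independent uniform choices of $e_1\in\{2n+1,\dots,3n\}$, $e_2,e_3\in\{n+1,\dots,2n\}$ and $w\in(1,2)^3$.

We use the Brudnyi--Ganzburg inequality \cite{brudnyi}: if $p$ has degree at most $d$, $V\subset\mathbb{R}^k$ is a convex body, and $E\subseteq V$ has positive measure, then
\[
\sup_V|p|\le\big(4k\operatorname{vol}(V)/\operatorname{vol}(E)\big)^d\sup_E|p|.
\]
Fix $e_1,e_2,e_3$ and regard a nonzero $p$ in \eqref{eq:regular} as a quadratic in $w\in V=[1,2]^3$. Norms on the space of quadratics are equivalent, so $\|p\|\le C\sup_V|p|$ throughout $V$, for an absolute constant $C$. On the set $E$ where \eqref{eq:regular} fails, $|p|\le(C/M)\sup_V|p|$. Hence $\operatorname{vol}(E)=O(M^{-1/2})$. There are $O_Q(T)$ polynomials, so for large $C_1$ the base is regular with probability at least $2/3$.

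The vector $\zeta=(\log h,\log z,\log s)$ has density $O(n^{-3})$. A cut can pin a vector in $O_Q(1)$ ways, indexed by pairs of monomials and by breakpoints. Each way confines the inner product of that vector with $\zeta$ to an interval of length $2\log\Omega$ that does not depend on the base. Three independent integer vectors confine $\zeta$ to a set of volume at most $(2\log\Omega)^3$. The probability that this happens for some cut is $O_Q(Tn^{-3}\log^3M)$, which is at most $1/3$ for large $C_2$.
\end{proof}

\subsection{Survival of the Cluster}

Fix a base from Lemma~\ref{lem:base}. We first show that one disjunction excludes only a few scales.

\begin{lemma}\label{lem:few}
Consider one of the cuts, with disjunction $\Gamma$ and current relaxation $\cN$. The points $S_{ij}\in\cN\setminus\Gamma$ have at most $m$ distinct indices $j$. If there is such a point, the cut pins $(0,0,1)$. The same holds for the points $Z_{ij}$, the index $i$, and $(0,1,0)$.
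\end{lemma}
\begin{proof}
Let $S_{ij}\in\cN\setminus\Gamma$. Put $\lambda=|\phi_s|\omega^js$ and $\nu=|\phi_h|h+|\phi_z|\omega^iz+\lambda$. Choose consecutive breakpoints $\xi\le\lin{a}\le\xi'$, and let $\xi^*=\max\{|\xi|,|\xi'|\}$. The secant inequality for $[\xi,\xi']$ fails. By \eqref{eq:a} and \eqref{eq:regular},
\begin{align*}
4M^{-3}\nu^2+2M^3\lambda^2&\ge\lin{a^2}-\lin{a}^2\\
&>(\lin{a}-\xi)(\xi'-\lin{a})\\
&\ge\nu(\nu+\xi^*)/M^2.
\end{align*}
Thus $\nu\xi^*<2M^5\lambda^2$. This gives $\lambda>0$ and, since $\nu\ge\lambda$, also $\xi^*\le M^6\lambda$. In the other direction, $\xi^*\ge|\lin{a}|\ge\nu/M\ge\lambda/M$. Hence
\[
\xi^*/|\phi_s|\in[M^{-1}\omega^js,\ M^6\omega^js].
\]
These intervals lie in $[s/\Omega,\Omega s]$ and are disjoint for distinct $j$. There are at most $m$ breakpoints, which proves the claim for $S_{ij}$. Exchanging $(z,\theta)$ with $(s,1-\theta)$ proves it for $Z_{ij}$.
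\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that some cut removes a cluster point, and let $g\le0$ be the first such cut. Every cluster point with $g>0$ then lies in $\cN\setminus\Gamma$, so Lemma~\ref{lem:few} applies to it. By symmetry, assume that $g(S_{ij})>0$ for some $(i,j)\in\cI$. In particular $G>0$.

Passing from the base to a cluster point multiplies each term by at least $1$. Regularity therefore gives
\begin{equation}
|g|\ge G/M\quad\text{at every cluster point}.
\label{eq:margin}
\end{equation}
Let $g^\circ$ be \eqref{eq:g} with only the large monomials retained. Consider $\chi_\theta(h',z',s')$ with $\theta\in\{M^{-3},1-M^{-3}\}$, $|h'|\le h$, $0\le z'\le\omega^{8m}z$ and $0\le s'\le\omega^{8m+1}s$. At such a point,
\begin{equation}
|g-g^\circ|\le9M^3\omega^{16m+2}G/\Omega\le G/\omega.
\label{eq:error}
\end{equation}
So on the cluster, $g^\circ$ has the sign of $g$ and $|g^\circ|>G/\omega$. Moreover, by (P2),
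\begin{equation}
g^\circ\le G/\omega\quad\text{at all such points with }h'\le0.
\label{eq:valid}
\end{equation}
We now determine which monomials can be large.

\emph{Step 1: one of $s$, $s^2$, $hs$ is large.}
By Lemma~\ref{lem:few}, the cut pins $(0,0,1)$, and there is $(i,j')\in\cI$ such that $S_{ij'}$ is not removed. Then $g^\circ(S_{ij'})<0<g^\circ(S_{ij})$, so $g^\circ$ depends on $s$.

\emph{Step 2: two large monomials have different degrees in $h$.}
If all have degree $0$, then replacing $h$ by $0$ in $S_{ij}$ contradicts \eqref{eq:valid}. If all have degree $1$, then replacing $h$ by $-h$ in $S_{ij'}$ contradicts \eqref{eq:valid}. By Step~1, they do not all have degree $2$.

The cut therefore pins a vector with nonzero first entry, as well as $(0,0,1)$. By the choice of the base, it does not pin $(0,1,0)$. By Lemma~\ref{lem:few}, it does not remove $Z_{ij}$.

\emph{Step 3: $z^2$ is large and $\gamma_{zz}<0$.}
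By \eqref{eq:ends},
\[
\gamma_{ss}s^2\le(|\gamma_1|+|\gamma_s|)s^2\le2sG<G/\Omega.
\]
So $s^2$ can be large only with a negative coefficient, and the same is true of $z^2$. From $S_{ij}$ to $Z_{ij}$, only the $z^2$ and $s^2$ terms change, and a negative $s^2$ term increases. Since $g^\circ$ decreases, $z^2$ must be large.

\emph{Step 4: only $z^2$, $h$ and $hs$ can be large.}
Because $(0,0,1)$ is pinned and no three pinned vectors are independent, the $(h,z)$-exponents of the large monomials lie on a line. This line contains $(0,2)$ by Step~3, and $(0,0)$ or $(1,0)$ by Step~1. Step~2 excludes the line through $(0,2)$ and $(0,0)$. The only monomials of \eqref{eq:g} on the line through $(0,2)$ and $(1,0)$ are $z^2$, $h$ and $hs$.

\emph{Step 5: the cut removes too many points.}
By Steps~3 and~4, for $\theta=1-M^{-3}$ we can write
\[
g^\circ(\chi_\theta(h',z',s'))=\frac{h'}h\Big(\alpha_0+\beta_0\frac{s'}s\Big)-\kappa\Big(\frac{z'}z\Big)^2,
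\]
where $\kappa>0$ and $|\alpha_0|\le G$. Apply \eqref{eq:valid} at $(-h,0,0)$ and at $(-h,0,\omega^{8m+1}s)$. This gives $\alpha_0\ge-G/\omega$ and $\beta_0\omega^{8m}\ge-2G/\omega$. Define $\psi$ as in Lemma~\ref{lem:index}, with $\alpha=\max\{\alpha_0,0\}$ and $\beta=\max\{\beta_0,0\}$. Together with \eqref{eq:error}, we obtain for all $(p,q)\in\cI$
\begin{equation}
\big|g(S_{pq})-\omega^{2p}(\psi(p,q)-\kappa)\big|\le4G/\omega.
\label{eq:psi}
\end{equation}
At the removed point, regularity gives $g(S_{ij})\ge\max\{G,\kappa\omega^{2i}\}/M$. Hence
\[
\psi(i,j)-\kappa\ge\kappa(1/M-4/\omega)\ge\kappa/\omega.
\]
Lemma~\ref{lem:index} now gives $\psi^*\ge\kappa$, and thus $m+1$ points $(p,q)\in\cI$ with distinct $q$ and $\psi(p,q)\ge\kappa$. At these points, \eqref{eq:psi} gives $g(S_{pq})\ge-4G/\omega>-G/M$, so $g(S_{pq})>0$ by \eqref{eq:margin}. This contradicts Lemma~\ref{lem:few}.

The whole cluster therefore survives. The gap exceeds $2^{-3n}$, and $n=O_Q(T^{1/3}\log T)$.
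\end{proof}

Combining the two theorems gives the following.

\begin{corollary}
Fix $Q\ge1$, and let $T(\delta)$ be the least number of secant cuts with at most $Q$ division points that reduces the gap to at most $\delta$. For every network there is a constant $C$ such that, for small $\delta$,
\[
T(\delta)\le C\log^3(1/\delta)\,(\log\log(1/\delta))^2.
\]
For the network \eqref{eq:net} there is $c_Q>0$ such that, for small $\delta$,
\[
T(\delta)\ge c_Q\log^3(1/\delta)/(\log\log(1/\delta))^3,
\]
and no finite sequence of secant cuts closes the gap.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:total}. For the network \eqref{eq:net}, Theorem~\ref{thm:lower} shows that the gap stays positive, and that $T=T(\delta)$ satisfies $\log(1/\delta)\le C_QT^{1/3}\log T$ for small $\delta$. Either $T\ge\log^3(1/\delta)$ or $\log T\le3\log\log(1/\delta)$. Both cases give the lower bound.
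\end{proof}

\section{Conclusion}

One division point per cut is enough to drive the SDP relaxation gap of any ReLU network to zero, with the gap halved in each iteration. The best rate that secant cuts can guarantee for a fixed network is $\exp(-T^{1/3+o(1)})$ after $T$ cuts, and no larger fixed $Q$ improves the exponent. On some networks, exactness is attained only in the limit.

The two bounds match in their dependence on the accuracy, up to powers of $\log\log(1/\delta)$. We make no optimality claim for the dependence on the network, where the number of activation patterns may be exponential. The results are theoretical, and we do not claim that Algorithm~\ref{alg:main} is faster than branching on neurons directly.

\end{document}
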